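# Distributional Robustness from a Nominal Solver in Sum of Fractionals Optimization: A Dichotomy for Smooth Divergences

Claude

*Autonomous unpublished manuscript*

## Abstract

Decisions against a mixed logit population, as in facility location and security games, maximize a sum of fractionals. We determine when a solver for this nominal problem also solves its distributionally robust version to near global optimality. Fractions lie in $[0,1]$ and errors are additive. The solver accepts non-negative weights and rescaled odds, which in facility location means rescaled competitors.

We prove a dichotomy for strictly convex differentiable $\phi$-divergences, with balls of non-trivial radius taken over all outcome distributions. If the conjugate of $\phi$ is *operator monotone*, then $O(\epsilon^{-2})$ solver calls give error $\epsilon$ over any feasible set. Otherwise some constant error needs exponentially many calls, and is NP-hard on a class where every call takes polynomial time. Among power divergences the boundary is the Hellinger distance: it and empirical likelihood reduce to the nominal problem, while Kullback–Leibler and Pearson $\chi^2$ do not.

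More generally, we find the exact error threshold of every continuous criterion that depends only on the outcome distribution. For the mean minus $c$ standard deviations it is $(\sqrt{1+c^2}-1)/2$, and $\lceil\sqrt{c/\epsilon}\,\rceil$ nominal problems of the original size come within $\epsilon$ of it.

## 1 Introduction

Under a logit model, the payoff of a decision against one type of client or attacker is a fraction. With $N$ sampled types, the nominal problem maximizes the average of $N$ fractions. Bose, Sinha and Mai [5] studied distributionally robust optimization (DRO) for this non-convex class. They use a Pearson $\chi^2$ ball, pass to its variance regularized form, and obtain a mixed-integer second order cone program (MISOCP). On a facility location data-set with 82,341 clients this program did not finish in a day, so they compress the clients to 50 clusters. The nominal problem on the same data is within reach of specialized exact methods [16].

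This raises a basic question: *is the robust problem inherently harder than the nominal one?* We show that the answer depends on the divergence, through a condition from matrix analysis. The starting point is that multiplying the odds $F/(1-F)$ of a fraction by a constant gives another fraction of the same form. We call this a *tilt*. A *nominal call* maximizes a non-negative combination of tilted fractions over the original feasible set. Throughout, fractions lie in $[0,1]$ and errors are additive.

Our *first contribution* is a reduction (Theorem 1). Hellinger DRO, with an adversary who may also use an unseen type of payoff zero, is a one-parameter family of nominal problems of the original size. A short scan of this family also solves both formulations of [5] at radius $\xi/N$, with error at most $\xi/(2N)+\epsilon$. No cone constraint or clustering is needed.

Our *second contribution* is an exact threshold $\Gamma(R)$ for every continuous criterion $R$ of the outcome distribution (Theorem 2). Any larger error is reached with a constant number of nominal calls. Any smaller error needs $e^{\Omega(N)}$ calls, and is NP-hard on a class with linear side constraints where all calls are tractable.

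Our *main contribution* is the dichotomy (Theorem 3). For a strictly convex differentiable divergence and a non-trivial radius, the threshold is zero exactly when the conjugate $\phi^*$ is operator monotone. For power divergences, the hard side appears already in facility location with only a cardinality constraint, on instances where a greedy rule solves every nominal call (Theorem 4).

**Related work:** Bertsimas and Sim [3] reduce budgeted uncertainty in linear 0–1 programs to the nominal problem, and Buchheim [6] proves oracle lower bounds for other robust linear problems. Reductions by online learning need convexity [2] or return a lottery over decisions [7, 19]. The closest of these is by Chen, Lucier, Singer and Syrgkanis [7], who also show that removing the lottery is NP-hard in general. We return a single decision. Gradient methods for non-convex DRO reach stationary points [13]. Global methods for sums of fractionals use mixed-integer formulations [5, 18], and [8] treats uncertain utility parameters. We know of no earlier characterization of the divergences that reduce to the nominal fractional problem.

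Divergence duality [1, 14] and the asymptotic equivalence of smooth divergences with variance regularization [10, 11] are known. Theorem 2 follows the pattern of Vondrák's symmetry gap [21]. The idea of turning an oracle bound into computational hardness with list-decodable codes is due to Dobzinski and Vondrák [9].

## 2 Background, Notation and a Preliminary Result

Let $Z$ be an arbitrary feasible set, and let $F_i=n_i/d_i:Z\to[0,1]$ for $i\in[N]=\{1,\dots,N\}$. Write $P_{\mathbf z}$ for the empirical distribution of $F_1(\mathbf z),\dots,F_N(\mathbf z)$. Let $\mathcal P$ be the compact space of distributions on $[0,1]$ with the 1-Wasserstein metric. A *criterion* is a continuous map $R:\mathcal P\to\mathbb R$. The *error* of $\widehat{\mathbf z}\in Z$ is $\sup_{\mathbf z}R(P_{\mathbf z})-R(P_{\widehat{\mathbf z}})$.

**Distributionally Robust Optimization:** A *divergence* is a strictly convex differentiable function $\phi$ on $(0,\infty)$ with $\phi(1)=\phi'(1)=0$. Put $\phi(0)=\phi(0+)$ and $a=\lim_{\ell\to\infty}\phi'(\ell)\in(0,\infty]$. The conjugate $\phi^*(s)=\sup_{\ell\ge0}\{s\ell-\phi(\ell)\}$ is finite and non-decreasing on $(-\infty,a)$. For $X\sim P$, define

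$$R_{\phi,\rho}(P)=\inf\big\{\mathbb E[LX]:\ L\ge0,\ \mathbb EL\le1,\ \mathbb E\phi(L)+a(1-\mathbb EL)\le\rho\big\},\tag{DRO}$$

with $\infty\cdot0=0$. This is the worst mean over the usual divergence ball in $\mathcal P$. The adversary reweights the observed types by $L$, and moves the remaining mass to the outcome $0$ at unit price $a$. If $a=\infty$, the adversary only reweights. We assume $0<\rho<\phi(0)+a$, since larger radii give $R_{\phi,\rho}\equiv0$.

The power divergences are

$$\phi_\alpha(\ell)=\frac{\ell^\alpha-\alpha\ell+\alpha-1}{\alpha(\alpha-1)},$$

extended by continuity to $\alpha=0,1$. The values $\alpha=-1,0,\frac12,1,2$ give Neyman $\chi^2$, empirical likelihood, Hellinger, Kullback–Leibler and Pearson $\chi^2$.

**Variance Regularizer:** If $P$ has mean $\mu$ and standard deviation $\sigma$, let $\mathrm{VR}_c(P)=\mu-c\sigma$. The two formulations in [5] are $R_{\phi_2,\xi/N}$ and $\mathrm{VR}_c$ with $c=\sqrt{2\xi/N}$.

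We use the following standard duality. All proofs are in the appendix.

**Lemma 1.** *For $\lambda>0$ and $\eta<\lambda a$, let*
$$v_{\lambda,\eta}(x)=\eta-\lambda\rho-\lambda\phi^*\big((\eta-x)/\lambda\big).$$
*Then $R_{\phi,\rho}(P)=\sup_{\lambda,\eta}\mathbb E_Pv_{\lambda,\eta}$. Moreover, $R_{\phi,\rho}$ is continuous and does not decrease when outcomes increase.*

## 3 Towards Robustness at Nominal Cost

### 3.1 General Recipe using Tilts

**Nominal Calls:** For $\theta>0$, the tilt $T_\theta$ is

$$T_\theta(x)=\frac{\theta x}{1+(\theta-1)x},\qquad\text{so that}\qquad T_\theta\Big(\frac nd\Big)=\frac{\theta n}{d+(\theta-1)n}.$$

The tilts are exactly the increasing linear fractional maps of $[0,1]$ onto itself. Let $\mathcal U$ be the set of their finite convex combinations. A nominal call returns a maximizer, which we assume exists, of

$$\max_{\mathbf z\in Z}\ \sum_{i\in[N]}w_i\,u_i(F_i(\mathbf z)),\qquad w_i\ge0,\quad u_i\in\mathcal U .$$

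This is an ordinary weighted sum of fractionals. The call is *uniform* if all $w_i=1$ and all $u_i$ are equal. A class of instances is *easy* if every rational call on it can be solved in time polynomial in the sizes of the instance and the call.

**The Scan:** For $t>0$, define the shifted harmonic mean

$$C_t(P)=\big(\mathbb E_P[1/(X+t)]\big)^{-1}-t.$$

For $\theta=1+1/t$ we have $T_\theta(C_t(P))=\mathbb E_PT_\theta$. Hence one uniform call maximizes $C_t(P_{\mathbf z})$. Given $c,\epsilon>0$, the scan has two steps.

1. For $j=1,\dots,\lceil\sqrt{c/\epsilon}\,\rceil$, set $t_j=j^2\epsilon/c^2$ and let $\mathbf z_j$ maximize $\sum_iT_{1+1/t_j}(F_i(\mathbf z))$.
2. Return the $\mathbf z_j$ with the largest score $C_{t_j}(P_{\mathbf z_j})-c^2t_j/4$.

**Theorem 1.** *Let $\rho_c=4-4(1+c^2/4)^{-1/2}$ and $\gamma_c=(\sqrt{1+c^2}-1)/2\le c^2/4$. On every instance, the decision returned by the scan has*

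*(i) error at most $\epsilon$ for Hellinger DRO of radius $\rho_c$;*

*(ii) error at most $\gamma_c+\epsilon$ both for $\mathrm{VR}_c$ and for Pearson DRO of radius $c^2/2$.*

*If each call maximizes its average only within $\delta$, these bounds grow by at most $(1+c^2/\epsilon)\delta$.*

Every non-trivial Hellinger radius is of the form $\rho_c$. Part (ii) needs no lower bound on the variance, unlike the equivalence from [11] that is assumed in [5]. For $N=82{,}341$ and $\xi=100$, ten exact calls guarantee error below $0.0012$ for both formulations.

### 3.2 Applications

**Max-Capture Facility Location and Cost Planning:** Here $F_i=V_i(\mathbf z)/(V_i(\mathbf z)+U_i)$, where $V_i$ and $U_i$ are the attractions of the firm and its competitors. In the location problem, $\mathbf z$ is binary and $V_i(\mathbf z)=\sum_jV_{ij}z_j$ with $V_{ij}\ge0$. A tilt replaces $U_i$ by $U_i/\theta$ and changes nothing else. So the scan finds a robust plan by solving the nominal problem against weakened competitors.

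**Security Games with Quantal Response:** Here $F_i=\sum_jr_{ij}e^{h_{ij}}/\sum_je^{h_{ij}}$, where the payoffs $r_{ij}\in[0,1]$ and utilities $h_{ij}$ are functions of $z_j$. A tilt replaces them by $T_\theta(r_{ij})$ and $h_{ij}+\log(1+(\theta-1)r_{ij})$. These remain functions of $z_j$ alone, though not linear ones. After the discretization of [5], each call of the scan is a mixed-integer linear program in the same binary variables.

## 4 Limits of a Nominal Solver

**The Exact Threshold:** Suppose some feasible decision has distribution $P$. The uniform call $u$ then returns a decision whose distribution $Q$ satisfies $\mathbb E_Qu\ge\mathbb E_Pu$. The best value that this guarantees, and its largest shortfall, are

$$\underline R(P)=\sup_{u\in\mathcal U}\ \min\{R(Q):\ \mathbb E_Qu\ge\mathbb E_Pu\},\qquad \Gamma(R)=\sup_{P\in\mathcal P}\big(R(P)-\underline R(P)\big).$$

Adaptive calls with type-dependent weights and tilts cannot improve on this shortfall at subexponential cost.

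**Theorem 2.** *Let $R$ be any criterion and let $\epsilon>0$.*

*(a) There is a finite list of rational uniform calls, depending only on $R$ and $\epsilon$, such that on every instance one of the answers has error at most $\Gamma(R)+\epsilon$.*

*If $\epsilon\le\Gamma(R)$, the following hold for max-capture location with side constraints.*

*(b) Suppose a randomized algorithm accesses $Z$ only through nominal calls and membership tests, and on every instance achieves error at most $\Gamma(R)-\epsilon$ with probability at least $1/2$. Then it needs $e^{\Omega(N)}$ queries in the worst case.*

*(c) There is an easy class, with explicit linear side constraints, on which achieving error at most $\Gamma(R)-\epsilon$ is NP-hard.*

In particular, $\Gamma(\mathrm{VR}_c)=\gamma_c$, so the error of the scan is optimal for the variance regularized form. Theorems 1 and 2(b) give $\Gamma(\mathrm{VR}_c)\le\gamma_c$. For the converse, let $P$ be the point mass at $0$. Every Bernoulli distribution is then an admissible $Q$, and $\min_p\{p-c\sqrt{p(1-p)}\}=-\gamma_c$. This example uses the non-monotonicity of $\mathrm{VR}_c$. Theorem 4 gives hardness of the same order for Pearson DRO, which is monotone.

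**The Dichotomy:** A function $f$ is *operator monotone* on an interval if $A\preceq B$ implies $f(A)\preceq f(B)$ for all Hermitian matrices, of every size, with spectra in that interval.

**Theorem 3.** *Let $\phi$ be a divergence as in Section 2, and let $0<\rho<\phi(0)+a$. Then*

$$\Gamma(R_{\phi,\rho})=0\iff\phi^*\text{ is operator monotone on }(-\infty,a).$$

*In that case $O_{\phi,\rho}(\epsilon^{-2})$ uniform calls, independent of the instance, give error $\epsilon$ for every $\epsilon\in(0,1)$. The power divergence $\phi_\alpha$ satisfies the condition exactly when $\alpha\le1/2$.*

Thus reducibility does not depend on the radius. Sufficiency comes from Löwner's theorem [15], by which operator monotone functions are, up to constants, mixtures of tilts. For necessity, we turn a pair of matrices that violates monotonicity into two populations. Every tilt weakly prefers one of them, while the robust criterion strictly prefers the other.

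**Corollary 1.** *Assume $\mathrm P\ne\mathrm{NP}$, and let $\phi,\rho$ be as in Theorem 3. Every fixed positive error for (DRO) is achievable in polynomial time on every easy class of max-capture location instances if and only if $\phi^*$ is operator monotone on $(-\infty,a)$.*

This follows from Theorems 2(a), 2(c) and 3. To compare the answers in 2(a), note that a continuous criterion can be evaluated to fixed accuracy from a finite table of rounded histograms.

**A Cardinality Constraint Suffices:** The instances in Theorem 2(c) have elaborate constraints. For power divergences these are unnecessary.

**Theorem 4.** *Let $\alpha>1/2$, and let $\rho$ be a non-trivial radius. There are $\epsilon_0>0$ and an easy class of max-capture location instances, with the single constraint $\sum_jz_j\le m$, on which achieving error $\epsilon_0$ for $R_{\phi_\alpha,\rho}$ is NP-hard. Moreover:*

*(i) For $\alpha=2$ and $\rho\le1$, one can take $\epsilon_0=\kappa\rho$ with an absolute constant $\kappa>0$. The same holds for $\mathrm{VR}_{\sqrt{2\rho}}$.*

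*(ii) If (DRO) is modified by requiring $\mathbb EL=1$, the hardness holds for every divergence.*

Part (ii) shows that the unseen type is essential. Hellinger DRO reduces to the nominal problem, but it stops doing so when the adversary is confined to the sample.

## 5 Conclusion

For sums of fractionals and strictly convex differentiable divergences, operator monotonicity of the conjugate decides whether a nominal solver delivers robust decisions. The Hellinger ball is the simplest choice on the tractable side, and it reproduces variance regularization up to the smallest error that subexponentially many nominal calls allow.

Our results are relative to the nominal problem, which may itself be hard. The lower bounds concern non-negative combinations of tilts of the given types. They do not cover solvers that also accept negative weights, unrelated types or new constraints. We have not run experiments.

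## A Proof of Lemma 1

For integrable $L\ge0$ and a scalar $q\ge0$, put $D(L,q)=\mathbb E\phi(L)+aq\ge0$. When $D(L,q)$ is finite, define

$$\Lambda_{\lambda,\eta}(L,q)=\mathbb E[LX]-\eta(\mathbb EL+q-1)+\lambda(D(L,q)-\rho).$$

For $\lambda>0$ and $\eta<\lambda a$, pointwise minimization gives $\inf\Lambda_{\lambda,\eta}=\mathbb E_Pv_{\lambda,\eta}$. If $L$ is feasible in (DRO), then $\Lambda_{\lambda,\eta}(L,1-\mathbb EL)\le\mathbb E[LX]$. Hence $\mathbb E_Pv_{\lambda,\eta}\le R_{\phi,\rho}(P)$.

For the converse, let
$$h(s,r)=\inf\{\mathbb E[LX]:\ \mathbb EL+q=s,\ D(L,q)\le r\}.$$
This function is convex, non-increasing in $r$, and finite near $(1,\rho)$, as $L\equiv s$ shows. So it has a subgradient $(\eta,-\lambda)$ at $(1,\rho)$ with $\lambda\ge0$. The subgradient inequality gives $\Lambda_{\lambda,\eta}\ge R_{\phi,\rho}(P)$ everywhere. If $a<\infty$, letting $q\to\infty$ gives $\eta\le\lambda a$. Thus every $\lambda'>\lambda$ satisfies $\eta<\lambda'a$ and
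$$\mathbb E_Pv_{\lambda',\eta}\ge R_{\phi,\rho}(P)-(\lambda'-\lambda)\rho.$$
Letting $\lambda'\downarrow\lambda$ proves the formula.

The formula gives monotonicity and lower semicontinuity. By conditional Jensen, (DRO) has the same value whether $L$ is a function of $X$ or any random variable on the same space. If $P_n\to P$, choose a coupling with $X_n\to X$ almost surely. Then $\mathbb E[LX_n]\to\mathbb E[LX]$ for each feasible $L$, which gives upper semicontinuity. ∎

## B Proof of Theorem 1

Define $\mathcal H_c(P)=\sup_{t>0}\{C_t(P)-c^2t/4\}$. For the Hellinger divergence, $a=2$ and $\phi^*(s)=4/(2-s)-2$. With $t=2\lambda-\eta>0$,

$$v_{\lambda,\eta}(x)=(4-\rho)\lambda-t-\frac{4\lambda^2}{x+t}.$$

Maximizing its expectation over $\lambda$ gives $(1-\rho/4)^2(C_t+t)-t$. Since $(1-\rho_c/4)^{-2}=1+c^2/4$, Lemma 1 yields

$$\mathcal H_c=(1+c^2/4)\,R_{\phi_{1/2},\rho_c}.\tag{1}$$

In particular, $\mathcal H_c$ is non-negative and monotone. We need two lemmas.

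**Lemma 2.** *For each $P$ there is a positive measure $\tau$ on $[0,1]$, of mass $\sigma^2$, such that*
$$C_t(P)=\mu-\int\frac{d\tau(y)}{t+y}\qquad\text{for all }t>0.$$
*If $\sigma>0$, the barycenter $\bar y$ of $\tau$ satisfies $\sigma^2\le\bar y(1-\bar y)$.*

*Proof.* Let $A$ be multiplication by $X$ on $L^2(P)$, so that $0\preceq A\preceq I$. Split the space into constants and mean-zero functions. Then
$$A=\begin{pmatrix}\mu&w^*\\ w&B\end{pmatrix},\qquad w=X-\mu,\qquad 0\preceq B\preceq I.$$
The Schur complement formula gives

$$\mathbb E\frac1{X+t}=\langle1,(A+t)^{-1}1\rangle=\big(\mu+t-\langle w,(B+t)^{-1}w\rangle\big)^{-1}.$$

Take $\tau$ to be the spectral measure of $B$ at $w$. For $e=w/\sigma$, the relation $A\succeq A^2$ gives $\bar y=\langle e,Ae\rangle\ge\|Ae\|^2\ge\sigma^2+\bar y^2$. ∎

**Lemma 3.** $\ \mathrm{VR}_c\le R_{\phi_2,c^2/2}\le\mathcal H_c\le\mathrm{VR}_c+\gamma_c$.

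*Proof.* The first inequality is Cauchy–Schwarz applied to $\mathbb E[LX]=\mu+\mathbb E[(L-1)(X-\mu)]$.

For the second, Lemma 2 gives $C_t\ge\mu-\sigma^2/t$, and optimizing over $t$ gives $\mathcal H_c\ge\mathrm{VR}_c$. Now $\phi_2^*(s)$ equals $s+s^2/2$ for $s\ge-1$ and is constant for $s\le-1$. With $Y=\min(X,\eta+\lambda)$ we get

$$\mathbb Ev_{\lambda,\eta}(X)=\mathbb EY-\frac{\lambda c^2}2-\frac{\mathbb E(Y-\eta)^2}{2\lambda}\le\mathbb EY-c\sqrt{\operatorname{Var}Y}.$$

If $\eta+\lambda<0$, the right side is negative. Otherwise it is at most $\mathcal H_c$ of the distribution of $Y$, and $Y\le X$. In both cases it is at most $\mathcal H_c(P)$, and Lemma 1 applies.

The third inequality is clear if $\sigma=0$, so assume $\sigma>0$. Write $\gamma=\gamma_c$, so that $c^2=4\gamma(1+\gamma)$, and put $s=c/(2+2\gamma)$. Then $s^2=\gamma/(1+\gamma)\le c^2/4$ and $c-2s=2\gamma s$. By Jensen's inequality,
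$$\int\frac{d\tau(y)}{t+y}\ge\frac{\sigma^2}{t+\bar y}\ge2s\sigma-s^2(t+\bar y).$$
Lemma 2 also gives $2s\sigma\le2s\sqrt{\bar y(1-\bar y)}\le s^2\bar y+1-\bar y$. Therefore

$$C_t-\frac{c^2t}4-(\mu-c\sigma)\le2\gamma s\sigma+s^2\bar y\le\gamma(s^2\bar y+1-\bar y)+s^2\bar y=\gamma.\qquad∎$$

It remains to bound the loss from the grid. Fix $P$, and consider the convex function
$$f(t)=\frac{c^2t}4+\int\frac{d\tau(y)}{t+y}.$$
Let $t_*$ minimize it, with $t_*=0$ if the infimum is approached at $0$.

If $t_*>0$, then $c^2/4=\int(t_*+y)^{-2}d\tau\le1/(4t_*^2)$, so $t_*\le1/c$. For $t\ge t_*$ we have $(t_*+y)/(t+y)\ge t_*/t$, and hence

$$f(t)-\inf f=(t-t_*)\Big(\frac{c^2}4-\int\frac{d\tau(y)}{(t+y)(t_*+y)}\Big)\le\frac{c^2(t-t_*)^2}{4t}\le c^2(\sqrt t-\sqrt{t_*})^2 .$$

If $t_*=0$, the same final bound follows from $f(t)-f(0+)\le c^2t/4$.

Some grid point satisfies $0\le\sqrt{t_j}-\sqrt{t_*}\le\sqrt\epsilon/c$. So for every $\mathbf z$, the largest score is at least $\mathcal H_c(P_{\mathbf z})-\epsilon$. That score is at most $\mathcal H_c(P_{\widehat{\mathbf z}})$, where $\widehat{\mathbf z}$ is the returned decision. Now (1) gives (i), and Lemma 3 gives (ii).

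Finally, $T_\theta'\ge1/\theta$ on $[0,1]$ when $\theta\ge1$. An error $\delta$ in call $j$ therefore lowers its score by at most $(1+1/t_j)\delta\le(1+c^2/\epsilon)\delta$. ∎

## C Proof of Theorem 2

Write $\Gamma=\Gamma(R)$.

**Part (a).** For $s\le1$, let $g_u(s)=\min\{R(Q):\mathbb E_Qu\ge s\}$. By compactness of $\mathcal P$, this function is lower semicontinuous. So the sets

$$O_u=\{P:\ g_u(\mathbb E_Pu)>R(P)-\Gamma-\epsilon\}$$

are open. They cover $\mathcal P$ by the definition of $\Gamma$. If $\|u'-u\|_\infty\le\zeta$, then $g_{u'}(\mathbb E_Pu')\ge g_u(\mathbb E_Pu-2\zeta)$. Hence the sets with rational $u$ already cover $\mathcal P$.

Take a finite subcover and make its calls. If $P_{\mathbf z}\in O_u$, the answer to call $u$ has value at least $g_u(\mathbb E_{P_{\mathbf z}}u)>R(P_{\mathbf z})-\Gamma-\epsilon$.

**Construction for (b) and (c).** Fix $P$ with $R(P)-\underline R(P)>\Gamma-\epsilon/2$, and let $\mathcal Q=\{Q:R(Q)\le\underline R(P)\}$. By the definition of $\underline R$,

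$$\text{for each }u\in\mathcal U\text{ there is }Q\in\mathcal Q\text{ with }\mathbb E_Qu\ge\mathbb E_Pu.\tag{2}$$

Choose $K=2^b$ with $b\ge1$, and put $\delta=1/K$. Take $b$ so large that $R$ changes by at most $\epsilon/4$ over distance $4\delta$. Let $G=\{0,\delta,\dots,1\}$, and let $N$ be a multiple of $K$. Write $q_P$ for the quantile function of $P$, with $q_P(0)=0$.

For $j=0,\dots,K-1$, let $\pi(j)$ be $q_P(j\delta)$ rounded down to $G$. Let $P^-$ be the distribution of $\pi(j)$ for uniform $j$. Similarly, let $Q^+$ be the distribution of $q_Q((j+1)\delta)$ rounded up to $G$. Then:

- $P^-$ is stochastically below $P$, is within $2\delta$ of it, and has mass at least $\delta$ at $0$;
- $Q^+$ is stochastically above $Q$ and is within $2\delta$ of it;
- only finitely many distributions $Q^+$ occur.

Call $\mathbf x\in G^N$ a *decoy* if it arises from a vector with empirical distribution $Q^+$, for some $Q\in\mathcal Q$, by raising at most $\delta N$ coordinates to $1$.

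We realize $G^N$ as a set of location decisions. Each client has $U_i=1$ and one private site for each non-zero $x\in G$, with attraction $(1-\delta)x/(1-(1-\delta)x)$. At most one of these sites is open, so $F_i=(1-\delta)x_i$. Further binary variables are sites of zero attraction. The map $x\mapsto T_\theta((1-\delta)x)$ is a positive multiple of a tilt. Thus each call amounts to minimizing a loss

$$\sum_i\ell_i(x_i),\qquad\ell_i=w_i(1-u_i),\quad w_i\ge0,\quad u_i\in\mathcal U .$$

The outcome distribution of a decoy is within $4\delta$ of $\mathcal Q$. Call $\mathbf y\in G^N$ *typical* if its empirical distribution is within $\delta$ of $P^-$. Its outcome distribution is then within $4\delta$ of $P$. Consequently,

$$\text{if a typical vector is feasible, every decoy has error greater than }\Gamma-\epsilon.\tag{3}$$

**Lemma 4.** *From any call one can compute, in polynomial time, functions $\psi_i:G\to[0,1]$ such that every $\mathbf y\in G^N$ with strictly smaller loss than all decoys satisfies*

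$$\frac1N\sum_i\psi_i(y_i)\le\frac1N\sum_i\mathbb E_{P^-}\psi_i-\delta^2.\tag{4}$$

*Proof.* Let $I$ index the $\delta N$ largest weights, and let $w_*=\min_{i\in I}w_i$. If all weights outside $I$ vanish, some decoy has loss zero and the claim is vacuous.

Otherwise $w_*>0$. Apply (2) to the normalization of $\sum_{i\notin I}w_iu_i$ to obtain $Q$. Arrange a vector with empirical distribution $Q^+$ in uniformly random order, and raise the coordinates in $I$ to $1$. Each $\ell_i$ is non-increasing, so the expected loss of this decoy is

$$\sum_{i\notin I}\mathbb E_{Q^+}\ell_i\le\sum_{i\notin I}\mathbb E_Q\ell_i\le\sum_{i\notin I}\mathbb E_P\ell_i\le\sum_{i\notin I}\mathbb E_{P^-}\ell_i .$$

Set $\psi_i=\ell_i/w_*$ for $i\notin I$, and $\psi_i(x)=\mathbf 1[x=0]$ for $i\in I$. Then $\ell_i\ge w_*\psi_i$ for all $i$. A vector that beats every decoy therefore has $\sum_i\psi_i(y_i)\le\sum_{i\notin I}\mathbb E_{P^-}\psi_i$. Since $\sum_{i\in I}\mathbb E_{P^-}\psi_i\ge\delta^2N$, this gives (4). ∎

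**Part (b).** Attach an $N$-bit tag to each decision. Let $Z$ contain all decoys, with tag zero, and one planted decision. The planted decision has independent coordinates drawn from $P^-$ and a uniformly random tag. For large $N$ it is typical with probability at least $0.9$. The solver returns a fixed best decoy unless the planted decision is strictly better.

Fix the coins of the algorithm, and run it on the decoys alone for at most $k$ queries. By Lemma 4 and Hoeffding's inequality, the planted decision changes the answer to any one call with probability at most $e^{-2\delta^4N}$. It equals any one tested decision, or the output, with probability at most $2^{-N}\le e^{-2\delta^4N}$. By (3), the success probability is at most $0.1+(k+1)e^{-2\delta^4N}$. Hence $k=e^{\Omega(N)}$.

**Part (c).** We use the following result [12]. For each fixed $\zeta>0$ there is a polynomial-time encoding $E:\{0,1\}^n\to\{0,1\}^{n'}$ with a polynomial-time list decoder. Given a word, the decoder lists all messages whose encoding agrees with it in a fraction at least $1/2+\zeta$ of the positions.

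Take $\zeta=\delta^2/b$. Append to each codeword its complement, so that every codeword is exactly balanced, and keep the notation $E$ and $n'$. Decoding the two halves separately preserves the stated property.

Let the clients be the $N=(n')^b$ tuples $(i_1,\dots,i_b)\in[n']^b$. View $\pi$ as a function of $b$ bits, and define

$$y(\omega)_{i_1,\dots,i_b}=\pi\big(E(\omega)_{i_1},\dots,E(\omega)_{i_b}\big).$$

By balance, $\mathbf y(\omega)$ has empirical distribution exactly $P^-$.

Given a 3-CNF formula in $n$ variables, let $Z$ consist of the decoys and the pairs $(\mathbf y(\omega),\omega)$ for which $\omega$ satisfies the formula. The formula is part of the instance description. Being a decoy is a simple condition on the histogram, so membership in $Z$ is decided by a circuit of polynomial size. Its gates give a description of $Z$ by linear constraints on binary variables. If the formula is satisfiable, then by (3) any decision with error at most $\Gamma-\epsilon$ reveals a satisfying assignment. This proves NP-hardness.

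It remains to solve every call in polynomial time. A best decoy is found by enumerating the at most $(N+1)^{K+1}$ histograms and solving an assignment problem for each. By Lemma 4, it then suffices to list all $\omega$ for which $\mathbf y(\omega)$ satisfies (4). We use a hybrid argument, as in [20].

In the left side of (4), replace the $b$ arguments of $\pi$ by independent uniform bits, one at a time. Some step, say step $k$, increases the average by at least $\delta^2/b$. By averaging, we can fix the other $b-1$ indices and the other $b-1$ bits so that this increase persists. What remains are functions $\psi'_i:\{0,1\}\to[0,1]$, indexed by $i=i_k$. The numbers $\beta_i=\psi'_i(1)-\psi'_i(0)\in[-1,1]$ then satisfy

$$\frac1{n'}\sum_i\beta_i(-1)^{E(\omega)_i}\ge\frac{2\delta^2}b .$$

For $s$ uniform on $[-1,1]$, we have $\beta_i=\mathbb E\operatorname{sign}(\beta_i-s)$. So for some $s$, the word $(\mathbf 1[\beta_i<s])_i$ agrees with $E(\omega)$ in a fraction at least $1/2+\zeta$ of the positions.

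There are at most $b(2n')^{b-1}(n'+1)$ choices of the step, the fixed values and the threshold word. All of them can be enumerated without knowing $\omega$. Decode each word, keep the satisfying assignments, and compare them with the best decoy. This solves the call exactly. The time is polynomial because $b$ is a constant. ∎

## D Proof of Theorem 3

We use these classical facts [4, 15].

- (Löwner) If $f$ is non-constant and operator monotone on $(-1,1)$, then $f(x)=f(0)+f'(0)\int_{-1}^1\frac{x}{1-sx}\,d\nu(s)$, where $f'(0)>0$ and $\nu$ is a probability measure.
- An operator monotone function on all of $\mathbb R$ is affine.
- On $(0,\infty)$, the functions $-1/y$ and $\log y$ are operator monotone, and $y^p$ is operator monotone exactly when $0\le p\le1$.

The statement about $-1/y$ shows that every tilt is operator monotone on $[0,1]$. Write $R=R_{\phi,\rho}$.

**Sufficiency.** Suppose $\phi^*$ is operator monotone. Then $v_{\lambda,\eta}$ is operator monotone on $(\eta-\lambda a,\infty)$. Apply Löwner's formula, after an affine change of variable, on a bounded open subinterval containing $[0,1]$. On $[0,1]$, each kernel is a constant plus a positive multiple of a tilt, and it depends continuously on $s$ in the uniform norm. Hence $v_{\lambda,\eta}$ is uniformly within $\epsilon$ of a constant plus a non-negative multiple of some $u\in\mathcal U$. One uniform call thus maximizes $\mathbb E_{P_{\mathbf z}}v_{\lambda,\eta}$ within $2\epsilon$.

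Next, write
$$v_{\lambda,\eta}(x)=\inf_{\ell\ge0}\big\{\ell x+(1-\ell)\eta+\lambda(\phi(\ell)-\rho)\big\}.\tag{5}$$
The choices $\ell=1,\frac12,2$ show that the pairs $(\lambda,\eta)$ with $\mathbb E_Pv_{\lambda,\eta}\ge-1$ for some $P$ lie in a bounded set depending only on $\phi$ and $\rho$. Since $R\ge0$, only these pairs matter in Lemma 1.

Round $\lambda$ up and $\eta$ down to multiples of $\epsilon$. This preserves $\eta<\lambda a$, and by (5) it lowers $v_{\lambda,\eta}$ by at most $(1+\rho)\epsilon$. Make one call for each of the $O(\epsilon^{-2})$ rounded pairs. By Lemma 1, the best answer has error at most $(4+\rho)\epsilon$. Rescaling $\epsilon$ proves the bound on the number of calls. Theorem 2(b) then forces $\Gamma(R)=0$.

**Necessity.** Suppose $\phi^*$ is not operator monotone. Then there are $S_1\preceq S_2$ with spectra in $(-\infty,a)$, and a unit vector $e$, such that

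$$\langle e,\phi^*(S_1)e\rangle>\langle e,\phi^*(S_2)e\rangle .$$

Choose $0<\ell_-<1<\ell_+$ so that $(1,\rho)$ lies in the interior of the triangle with vertices $(\ell_-,\phi(\ell_-))$, $(1,0)$ and $(\ell_+,\phi(\ell_+))$. This is possible because the height of the upper edge above $\ell=1$ tends to $\phi(0)+a>\rho$ as $\ell_+\to\infty$ and then $\ell_-\to0$.

Let $\Sigma\subset(-\infty,a)$ consist of the eigenvalues of $S_1$ and $S_2$, together with $\phi'(\ell_-)$, $0$ and $\phi'(\ell_+)$. Set $\eta=\lambda\max\Sigma$, with $\lambda>0$ so small that the finite set $G=\eta-\lambda\Sigma$ lies in $[0,1]$. Write $v=v_{\lambda,\eta}$.

The matrices $A=\eta I-\lambda S_2$ and $B=\eta I-\lambda S_1$ satisfy $A\preceq B$. Define a signed measure $\nu$ on $G$, of total mass zero, by
$$\int f\,d\nu=\langle e,(f(B)-f(A))e\rangle.$$
Operator monotonicity of the tilts and the choice of $e$ give

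$$\int u\,d\nu\ge0\quad\text{for all }u\in\mathcal U,\qquad\qquad\int v\,d\nu<0.\tag{6}$$

For $x\in G$, let $L(x)$ attain the infimum in (5). Both $L(x)$ and $\phi(L(x))$ are finite. There are three points $x_-,x_\circ,x_+\in G$ at which $L$ equals $\ell_-,1,\ell_+$. So $(1,\rho)$ is interior to the convex hull of the points $(L(x),\phi(L(x)))$. Hence some distribution $P$ with full support on $G$ satisfies $\mathbb E_PL=1$ and $\mathbb E_P\phi(L)=\rho$.

For small $h>0$, $P_h=P+h\nu$ is a distribution. We adjust $L$ at $x_-$ and $x_+$ only, to obtain $L_h$ with $\mathbb E_{P_h}L_h=1$ and $\mathbb E_{P_h}\phi(L_h)=\rho$. At $h=0$, the Jacobian of these two equations has determinant
$$P(x_-)P(x_+)\big(\phi'(\ell_+)-\phi'(\ell_-)\big)\ne0.$$
The implicit function theorem therefore gives such an $L_h$, with $L_h-L=O(h)$.

The values $\ell_\pm$ are interior minimizers in (5), so this adjustment changes the expression in braces by $o(h)$. It follows that

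$$R(P_h)\le\mathbb E_{P_h}[L_hX]=\mathbb E_{P_h}\big[L_hX+(1-L_h)\eta+\lambda(\phi(L_h)-\rho)\big]=\mathbb E_Pv+h\int v\,d\nu+o(h).$$

Lemma 1 gives $\mathbb E_Pv\le R(P)$. By (6), $R(P_h)<R(P)$ for small $h$, while $\mathbb E_{P_h}u\ge\mathbb E_Pu$ for all $u\in\mathcal U$. Thus $\underline R(P)\le R(P_h)<R(P)$, and $\Gamma(R)>0$.

**Power divergences.** For $\alpha\ge1$ we have $a=\infty$, and $\phi_\alpha^*$ is not affine, so it is not operator monotone. For $\alpha<1$, put $y=1-(1-\alpha)s>0$. Then $\phi_0^*(s)=-\log y$, and
$$\phi_\alpha^*(s)=\frac{y^{-\alpha/(1-\alpha)}-1}{\alpha}\qquad(\alpha\ne0).$$
By the facts above, this is operator monotone in $s$ for all $\alpha\le0$. For $0<\alpha<1$, it is operator monotone exactly when $\alpha/(1-\alpha)\le1$, that is, when $\alpha\le1/2$. ∎

## E Proof of Theorem 4

By [17], there is a constant $f\in(0,1/3)$ for which the following is NP-hard. Given a family of triples on $N=3m$ elements, distinguish the case where $m$ of them are disjoint from the case where at most $(1-3f)m$ are disjoint.

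**Instances.** Fix a rational $\delta\in(0,1/4]$, to be chosen below, and put $\Delta=3\delta/(1-2\delta)$. The clients are the elements, and $U_i=1$. There is one site for each triple, and there are $m$ singleton sites for each client.

Every site gives attraction $1/m$ to every client. In addition, a triple site gives a bonus $\delta$ to each of its members, and a singleton site gives a bonus $\Delta$ to its client.

The calls and the DRO criteria are monotone, so for them we may assume that exactly $m$ sites are open. A client with total bonus $b_i$ then has outcome $X_i=(1+b_i)/(2+b_i)$.

**The class is easy.** Consider one tilted term of a call, with all open sites but one fixed. A bonus $s$ from the last site adds
$$\frac1{\theta D}\cdot\frac s{D+s},$$
where $D$ is $1+1/\theta$ plus the client's other bonuses. We have $\Delta-3\delta=2\delta\Delta$, and therefore

$$\frac\Delta{D+\Delta}\ge\frac{3\delta}{D+\delta}\qquad\text{for all }D\ge1 .$$

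So the singletons of the three members of a triple contribute, on average, at least as much as the triple. Any open triple can thus be exchanged for an unused singleton without loss. With singletons only, the call allocates $m$ units among separable concave functions. Greedy marginal allocation solves this exactly.

**The two cases.** A perfect matching gives the constant outcome $x_0=(1+\delta)/(2+\delta)$, and $\delta/5\le x_0-1/2\le\delta/4$.

Call a set of $m$ sites *deficient* if at least $fN$ clients receive no bonus. In a no-instance every set is deficient. To see this, open its sites in order. The sites that reach three new clients are disjoint triples, so there are at most $(1-3f)m$ of them. Every other site reaches at most two new clients.

It therefore suffices to show that every deficient set is worse than the constant outcome $x_0$ by a fixed margin. Any $\epsilon_0$ below this margin then separates the two cases, since deficiency can be checked directly.

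The mean bonus is at most $\Delta/3\le\delta+4\delta^2$. The outcome is concave in the bonus, with slope at most $1/4$. Hence every set satisfies

$$\mathbb EX\le x_0+\delta^2.\tag{7}$$

**The case $\alpha\ge1$, and parts (i) and (ii).** Here $\mathbb EL=1$, so the constant outcome has value $x_0$. In a deficient set, let $J$ be the set of clients without a bonus, and let $f'\ge f$ be their proportion. Take
$$L=1-h+\frac{h\,\mathbf 1_J}{f'}.$$
This is feasible for a small rational $h\in(0,1]$ depending only on $\phi$, $\rho$ and $f$. Choose $\delta=h/10$. By (7),

$$\mathbb E[LX]=(1-h)\mathbb EX+\frac h2\le x_0+\delta^2-\frac{h\delta}5=x_0-\frac{h^2}{100}.$$

This proves the claim for $\alpha\ge1$, and also (ii).

For $\alpha=2$ we have $\mathbb E\phi_2(L)\le h^2/(2f)$. When $\rho\le1$, we can therefore take a rational $h\in[\sqrt{\rho f},\sqrt{2\rho f}]$, and the margin is at least $\rho f/100$. By Lemma 3, $\mathrm{VR}_{\sqrt{2\rho}}\le R_{\phi_2,\rho}$ for every decision, including those with fewer than $m$ sites. The two criteria agree on constant outcomes. This proves (i).

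**The case $1/2<\alpha<1$.** The constraints in (DRO) become $\mathbb EL\le1$ and $\mathbb EL^\alpha\ge\beta$, where $\beta=1-\alpha(1-\alpha)\rho\in(0,1)$. By Jensen's inequality, the constant outcome has value at least $\beta^{1/\alpha}x_0$.

For a deficient set, put $p=\alpha/(1-\alpha)>1$ and $S=\mathbb EX^{-p}$, and take

$$L=(\beta/S)^{1/\alpha}X^{-1/(1-\alpha)}.$$

Then $\mathbb EL^\alpha=\beta$ and $\mathbb E[LX]=\beta^{1/\alpha}S^{-1/p}$. We have $X\ge1/2$ and $S\ge(\mathbb EX)^{-p}$, and (7) gives $2\mathbb EX\le1+\delta$. Hence $L\le\beta^{1/\alpha}(1+\delta)^{1/(1-\alpha)}$. Choose $\delta$ so small that this bound is at most $1$. Then $L$ is feasible.

Now $1/X_i=2-b_i/(1+b_i)$. The function $s/(1+s)$ is subadditive, and $\Delta/(1+\Delta)=3\delta/(1+\delta)$. So each open site contributes at most $3\delta/(1+\delta)$ to $\sum_ib_i/(1+b_i)$. This gives $\mathbb E[1/X]\ge1/x_0$.

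The strictly convex function $y^p$ lies above its tangent at $y=1/x_0$. At $y=2$ it exceeds this tangent by a constant $d>0$ depending only on $\alpha$ and $\delta$. At least a fraction $f$ of the clients have $1/X_i=2$, so $S\ge x_0^{-p}+fd$. The value of a deficient set is thus at most

$$\beta^{1/\alpha}\big(x_0^{-p}+fd\big)^{-1/p},$$

which is below $\beta^{1/\alpha}x_0$ by a margin independent of the instance. ∎
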